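\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\topic}[1]{\vspace{5pt}\noindent{\bf #1:}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\NA}{\mathcal N_A}
\newcommand{\RA}{\mathcal R_A}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal S}
\newcommand{\tO}{\widetilde O}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Random Linear Feasibility at the Threshold: The Asymmetry of Projection Algorithms and an Optimal Primal-Dual Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chubanov-type algorithms are commonly tested on random $m\times n$ matrices with $n=2m$, where the primal and the dual problem are equally likely to be feasible. Li, Zhang and Roos asked why feasible instances take so much longer, and how to remove the difference. We answer both questions for i.i.d.\ symmetric subgaussian entries, which include their integer test matrices. First, the asymmetry is polynomial: their basic procedure takes $\tT(n)$ iterations on feasible instances and $\tO(n^{11/12})$ on infeasible ones. Second, a new primal-dual algorithm, in which each side supplies a cut to the other, solves both kinds of instances with $\tO(n^{1/6})$ projections and no rescaling. Known margin bounds give $\tO(n^{2/3})$. Third, the exponent $1/6$ is optimal: for Gaussian entries, every randomized algorithm needs $\Omega(n^{1/6}/\sqrt{\log n})$ projections. The first two results follow from a description of the nearly feasible vectors that holds for all of these entry distributions.
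\end{abstract}

\section{Introduction}

Given $A\in\R^{m\times n}$, we consider the linear feasibility problem
\begin{equation}\label{primal}
\text{find } x\in\R^n \text{ with } Ax=0,\ x\ge0,\ x\ne0,
\end{equation}
and its alternative
\begin{equation}\label{dual}
\text{find } u\in\R^m \text{ with } A^Tu>0 .
\end{equation}
We call $A$ \emph{feasible} if \eqref{primal} has a solution. Chubanov's algorithm \cite{Chu} and its variants \cite{DVZ,PS17,Roos,LZR} have two parts. A \emph{basic procedure} (BP) works with a fixed projection matrix until it finds a solution or a cut. A \emph{main algorithm} (MA) uses the cut to rescale $A$.

Throughout, $A$ is a \emph{critical instance}: $n=2m$, and the entries are independent copies of a fixed symmetric subgaussian variable, scaled to have variance one. By Wendel's theorem \cite{Wen}, this is the ratio at which feasibility changes. The experiments in \cite{LZR} use $625\times1250$ matrices with uniform entries in $\{-100,\dots,100\}$. Pe\~na and Soheili \cite{PS18} use the same ratio for Gaussian matrices, because random instances far from it are easy.

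\topic{Our Motivation}
The primal algorithm of Li, Zhang and Roos \cite{LZR} is about twenty times slower on feasible critical instances than on infeasible ones. As an explanation, they bound the number of BP iterations in the infeasible case by $O(n/\rho)$, where $\rho$ is Goffin's condition number of the projection matrix. However, Theorem \ref{thm:geo} below shows that $\rho=\tT(1/n)$ on these instances. Up to logarithms, this is then the bound $O(n^2)$ that holds in both cases. We want to know the cause of the asymmetry, and how many projections a critical instance really needs.

\topic{Our Contribution}
The following statements hold with probability $1-o(1)$.
\begin{enumerate}
\item We describe the geometry of a critical instance (Theorem \ref{thm:geo}). The solvable side has margin $\tT(n^{-1/2})$. On either side, the normalized vectors with violations at most $\gamma\ge n^{-1/2}$ lie within $\tO(\gamma^{1/3})$ of each other.
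\item We prove the asymmetry (Theorem \ref{thm:asym}). The BP of \cite{LZR} takes $\tT(n)$ iterations if $A$ is feasible and $\tO(n^{11/12})$ otherwise. For the greedy single-index update, the counts are $\tT(n^2)$ and $\tO(n^{5/3})$.
\item We give a deterministic algorithm that solves \eqref{primal} or \eqref{dual} with $\tO(n^{1/6})$ projections (Theorem \ref{thm:alg}). It can be implemented in $\tO(n^{13/6})$ operations without fast matrix multiplication.
\item We prove a matching lower bound for Gaussian entries (Theorem \ref{thm:low}).
\end{enumerate}

\topic{Remark}
Like the bound in \cite{LZR}, the infeasible case of Theorem \ref{thm:asym} concerns one call of BP, which may end with a cut. We do not claim that the exponents $11/12$ and $5/3$ are tight. All results are asymptotic, and the logarithmic factors in the upper bounds are not optimized.

\topic{Organization}
Section \ref{sec:pre} fixes notation and reviews earlier work. Sections \ref{sec:geo}--\ref{sec:low} present the four results in order. Longer proofs are in Appendix \ref{app}.

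\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
Let $P_A$ and $Q_A$ be the orthogonal projections onto the null space $\NA$ and the row space $\RA$. A \emph{projection} is one evaluation of $y\mapsto P_Ay$. On $\R^n$ we use the normalized quantities
\[
\av{x,y}=\frac1n\sum_ix_iy_i,\qquad \av x=\av{x,\1},\qquad \|x\|=\av{x,x}^{1/2}.
\]
Distances and unit vectors in $\R^n$ refer to $\|\cdot\|$, while $\|\cdot\|_p$ is the usual $\ell_p$ norm. The vectors $|x|$ and $x^\pm=\max(\pm x,0)$ are defined entrywise, and $\1_K$ is the indicator vector of $K$. For real $\gamma$, let
\[
\X_\gamma=\{x\in\NA:\av x=1,\ x\ge-\gamma\1\},\qquad
\Y_\gamma=\{s\in\RA:\av s=1,\ s\ge-\gamma\1\}.
\]
The letters $c,C$ denote positive constants independent of $n$, and $n$ is large. The symbols $\tO,\tT$ hide powers of $\log n$, and w.h.p.\ means with probability $1-o(1)$.

\subsection{Classic Basic Procedures}\label{sec:bp}
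We study the Dunagan--Vempala update \cite{DV} in the row space, with a fixed step size $\beta\in(0,2)$. It starts from $y=\1$ and maintains $v=Q_Ay$ and $z=P_Ay$. An iteration selects a nonempty $K\subseteq\{i:v_i\le0\}$ and sets
\begin{equation}\label{update}
\alpha=\frac{\av{v^-,\1_K}}{\|Q_A\1_K\|},\qquad y\leftarrow y+\frac{\beta\alpha}{\|Q_A\1_K\|}\1_K .
\end{equation}
This costs $|K|$ \emph{column updates} of $v$. The \emph{full rule} of \cite{LZR} takes $K=\{i:v_i\le0\}$. A rule is \emph{greedy} if $v_i\le c_0\min_jv_j$ for all $i\in K$, with $c_0>0$ fixed. The single-index rule of \cite{DVZ} is greedy on critical instances, by \eqref{indicator} below.

The procedure stops if $z>0$ or $v>0$. It may also stop when $v$ gives Roos's cut \cite{Roos}, that is, when $w=v$ or $w=-v$ satisfies $\|w^-\|_1\le\frac12\max_iw_i$. We require it to stop once $\av{v^-}\le n^{-2}$, since then $z>0$ or there is a cut. Algorithm 1 of \cite{LZR}, with $y$ multiplied by $n$, obeys these conventions by Lemma 2 there and \eqref{indicator}.

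\subsection{Related Algorithms}

\topic{Margin bounds and interior point methods}
Accelerated perceptron methods use $\tO(1/\rho)$ matrix-vector products on a strictly feasible system. Karmarkar, O'Carroll and Sidford \cite{KOS} improved this to $\tO(\rho^{-2/3})$. Jiang, Kyng and Z\"ocklein \cite{JKZ} solve general linear programs to inverse polynomial accuracy in time $n^{\omega+o(1)}$. The smallest announced bound that they report on the matrix multiplication exponent is $\omega\le2.25$, which exceeds $13/6$. Table \ref{tab} compares the iteration bounds.

\begin{table}[h]
\centering
\caption{Bounds on critical instances, in projections. We count $n$ column updates as one projection.}\label{tab}
\begin{tabular}{lcc}
\toprule
Algorithm & Feasible & Infeasible\\
\midrule
Full-rule BP, analysis of \cite{LZR} & $O(n^2)$ & $O(n^2)$\\
Margin bound of \cite{KOS}, applied to $P_A$ and $Q_A$ & $\tO(n^{2/3})$ & $\tO(n^{2/3})$\\
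Full-rule BP, Theorem \ref{thm:asym} & $\tT(n)$ & $\tO(n^{11/12})$\\
Greedy BP, Theorem \ref{thm:asym} & $\tT(n)$ & $\tO(n^{2/3})$\\
Our algorithm, Theorem \ref{thm:alg} & $\tO(n^{1/6})$ & $\tO(n^{1/6})$\\
\bottomrule
\end{tabular}
\end{table}

\topic{Techniques}
Counting the sign patterns that make a basis optimal comes from the average-case analysis of the simplex method \cite{AKS}. Lemma \ref{lm:ker}(a) is a form of no-gaps delocalization \cite{RV}, and its proof uses Maurey's random rounding. Lemma \ref{lm:row} is close to results on random hyperplane tessellations \cite{PV}. The last step of Lemma \ref{lm:err} is Robinson's argument for error bounds \cite{Rob}. The lower bound uses the conditioning technique familiar from approximate message passing \cite{Bol} and matrix-vector lower bounds \cite{DEM}.

\section{The Geometry of a Critical Instance}\label{sec:geo}

\begin{theorem}\label{thm:geo}
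There is an absolute constant $C_0$ such that the following holds w.h.p., with $\Lambda=\log^{C_0}n$, $\theta=n^{-1/2}/\Lambda$ and $\gamma_0=\Lambda n^{-1/2}$.
\begin{enumerate}[(G1)]
\item Every $x\in\NA\cup\RA$ satisfies $\|x\|\le C\av{|x|}$.
\item Both $\X_{\gamma_0}$ and $\Y_{\gamma_0}$ are nonempty, and so is one of $\X_{-\theta}$ and $\Y_{-\theta}$.
\item For $\gamma_0\le\gamma\le100$, both $\X_\gamma$ and $\Y_\gamma$ have diameter at most $\Lambda\gamma^{1/3}$.
\item There is $s^*\in\RA$ with $\|s^*\|_\infty\le\log n$ such that every unit vector $v\in\RA$ satisfies
\[
\big\|v-s^*/\|s^*\|\big\|\le\Lambda\big(\av{v^-}+n^{-1/2}\big)^{1/3}.
\]
The empirical law of $s^*$ is within L\'evy distance $\tO(n^{-1/2})$ of the law of $\xi^+$, where $\xi\sim N(0,1)$.
\item If $A$ is feasible, then $\av{v^-}\ge\theta\|v\|$ for all $v\in\RA$. Otherwise, for every $i$ there is a nonnegative unit vector $s^{(i)}\in\RA$ with $s^{(i)}_i\ge n^{1/4}/\Lambda$.
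\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:geo}. Sign symmetry lets us treat a certain optimal basis as if it were fixed in advance. On the dual side, the remaining constraints are then independent. The null space has no such independence, and for discrete entries it has no rotation invariance either. We handle it by a first moment computation in which the terms of order $e^{\Theta(n)}$ cancel.

\section{The Asymmetry of the Basic Procedure}

\begin{theorem}\label{thm:asym}
W.h.p.\ the procedure of Section \ref{sec:bp} behaves as follows.
\begin{enumerate}[(i)]
\item If $A$ is feasible, it never finds a cut, and every rule needs $\widetilde\Omega(n^2)$ column updates. The full rule takes $\tT(n)$ iterations, and a greedy rule takes $\tT(n^2)$ column updates.
\item If $A$ is infeasible, the full rule stops within $\tO(n^{11/12})$ iterations, and a greedy rule stops within $\tO(n^{5/3})$ column updates.
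\end{enumerate}
\end{theorem}

The update \eqref{update} moves $v$ towards the cone $\RA\cap\R^n_+$. If $A$ is feasible, this cone is $\{0\}$. The vector $v$ then has to shrink, with a sign violation of only about $n^{-1/2}$ to drive it. If $A$ is infeasible, a vector with this violation is already within $\tO(n^{-1/6})$ of the cone. Appendix \ref{app:asym} contains the proof.

\section{Our Primal-Dual Algorithm}

Every $w\in\RA$ gives a valid equation $\av{x,w}=0$ for \eqref{primal}, which we also call a cut. We impose one such cut together with the sign constraints. When $w$ nearly solves the dual, the cut removes the direction in which the primal is worst conditioned. The same holds with the two sides exchanged.

\subsection{Basic Procedure (BP)}
In Algorithm \ref{alg:bp}, $\Pi$ denotes the nearest point map. Computing $\Pi_{\mathcal C}$ does not involve $A$ and takes $O(n)$ operations \cite{MT}.

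\begin{algorithm}[h]
\caption{BP$(\mathcal L,\tau,w)$, for $\mathcal L\in\{\NA,\RA\}$ and $w\in\mathcal L^\perp$}\label{alg:bp}
\begin{algorithmic}[1]
\STATE $\mathcal C=\{y:y\ge\tau\1,\ \av y=1,\ \av{y,w}=0\}$; return $0$ if $\mathcal C=\emptyset$
\STATE $y=\Pi_{\mathcal C}(0)$, $T=\lceil\Lambda^4n^{1/6}\rceil$
\FOR{$\lceil6\log_2n\rceil$ rounds}
\STATE $y_{-1}=y_0=y$
\STATE $y_t=\Pi_{\mathcal C}\Pi_{\mathcal L}\big(y_{t-1}+\frac{t-2}{t+1}(y_{t-1}-y_{t-2})\big)$ for $t=1,\dots,T$
\STATE $y=y_T$
\ENDFOR
\STATE return $\Pi_{\mathcal L}y/\av{\Pi_{\mathcal L}y}$, or $0$ if the denominator vanishes
\end{algorithmic}
\end{algorithm}

The next lemma is proved in Appendix \ref{app:err}. It also holds with the primal and the dual exchanged.

\begin{lemma}\label{lm:err}
Assume (G1)--(G3). Let $\gamma_0\le\gamma\le3$, $0<\sigma\le\gamma$, $-\gamma\le\tau\le\min(\gamma,\frac14)$ and $\X_{-\tau-\sigma}\ne\emptyset$. If $w\in\RA$ is within distance $\Lambda\gamma^{1/3}$ of $\Y_\gamma$, then
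\[
\dist(y,\X_{-\tau})\le H\|Q_Ay\|\quad\text{for all }y\in\mathcal C,\qquad\text{where } H=C\Lambda^2\gamma^{2/3}/\sigma .
\]
\end{lemma}

\subsection{Main Algorithm (MA)}

\begin{algorithm}[h]
\caption{Main Algorithm}\label{alg:ma}
\begin{algorithmic}[1]
\STATE $x=s=0$, $g=1$
\WHILE{$g\ge2\gamma_0$}
\STATE $(x,s)\leftarrow\big(\mathrm{BP}(\NA,-g,s),\ \mathrm{BP}(\RA,-g,x)\big)$; $g\leftarrow g/2$
\ENDWHILE
\STATE return whichever of $\mathrm{BP}(\NA,\theta/2,s)$ and $\mathrm{BP}(\RA,\theta/2,x)$ is positive
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
On every instance satisfying (G1)--(G3), and hence w.h.p.\ on a critical instance, Algorithm \ref{alg:ma} finds a positive vector in $\NA$ or $\RA$ with $\tO(n^{1/6})$ projections.
\end{theorem}

\begin{proof}
A round of BP is the accelerated gradient method for $f(y)=\frac12\dist(y,\mathcal L)^2$ on $\mathcal C$. Suppose Lemma \ref{lm:err} applies with $4H\le T$. The standard bound \cite{BT} gives
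\[
f(y_T)\le2\dist(y_0,\mathcal C\cap\mathcal L)^2/T^2\le f(y_0)/4 .
\]
Initially $\|y\|=O(\sqrt n)$, so every entry of the output is at least $\tau-n^{-4}$.

In the loop, the lemma applies with $(\gamma,\tau,\sigma)=(3g,-g,g/2)$. For $g=1$, the cut $w=0$ is allowed by (G1). Afterwards the cuts lie in $\X_{3g}$ and $\Y_{3g}$ by induction. In the last line, it applies on the solvable side with $(5\gamma_0,\theta/2,\theta/2)$. In all cases $H\le C\Lambda^{11/3}n^{1/6}\le T/4$. There are $O(\log n)$ calls.
\end{proof}

On a critical instance, $AA^T$ has bounded condition number w.h.p. Thus $O(\log n)$ products with $A$ and $A^T$ compute a projection to accuracy $n^{-C}$. Each nonzero cut in a solvable call crosses the simplex at depth at least $1/n$ (see Step 1 of Appendix \ref{app:err}), so such errors change $\Pi_{\mathcal C}$ by a polynomially small amount. Errors accumulate only polynomially in the accelerated method \cite{SLB}. Hence $\tO(n^{13/6})$ operations give an exact solution of \eqref{dual}, or a positive solution of \eqref{primal} to any inverse polynomial accuracy.

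\section{A Matching Lower Bound}\label{sec:low}

\begin{theorem}\label{thm:low}
Let the entries be Gaussian. Suppose a randomized algorithm accesses $A$ through at most $cn^{1/6}/\sqrt{\log n}$ projections and outputs $y$. Then w.h.p.\ neither $P_Ay$ nor $Q_Ay$ is a nonzero nonnegative vector.
\end{theorem}

The proof is in Appendix \ref{app:low}. The algorithm may do arbitrary computation between projections. Some assumption on the entries is needed, since one exact projection of a generic vector identifies a subspace from a finite list.

\section{Conclusion}
On critical instances, the asymmetry observed in \cite{LZR} is a polynomial gap, and it is caused by the small diameter of the feasible cone. When the primal and the dual exchange cuts, both small diameters are used at once and the number of projections becomes optimal up to logarithms. The exact exponent of the full rule on infeasible instances remains open.

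\appendix
\section{Missing Proofs}\label{app}

We use textbook inequalities from \cite{Ver} by name. The \emph{width} of a set $\mathcal U$ is $\E\sup_{u\in\mathcal U}g^Tu$ for a standard Gaussian vector $g$. \emph{Subgaussian comparison} says that replacing $g$ by a centered vector of subgaussian norm $D$ multiplies this by at most $CD$.

\subsection{Proof of Theorem \ref{thm:geo}}\label{app:geo}

Extend the columns $a_1,\dots,a_n$ to an i.i.d.\ sequence $a_0,a_1,\dots$, and let $I=\{0,\dots,2n\}$. A \emph{kernel vector} is an $x\in\R^I$ with $\sum_ix_ia_i=0$. By \cite{MPT} and \cite{LPRTV}, w.h.p.\ all kernel vectors $x$ and all $u$ satisfy
\begin{equation}\label{kashin}
\sqrt n\|x\|_2\le C\|x\|_1,\qquad \|A^Tu\|_1\ge cn\|u\|_2,\qquad \|A_I^Tu\|_2\le C\sqrt n\|u\|_2 .
\end{equation}
We work on this event, which gives (G1).

We may assume that the columns are in general position. Indeed, adding independent Gaussian noise of size $e^{-n}$ changes $P_A$ by $O(e^{-n})$, and this affects only the constants in the theorem. In the second part of (G5), nonnegativity is restored by adding a tiny multiple of a point of $\Y_{-\theta}$.

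\topic{A reference basis}
Let $k$ be the least index such that no $u\ne0$ has $a_i^Tu\ge0$ for all $1\le i\le k$. Thus $A$ is feasible exactly when $k\le n$. Minimize $a_0^Tu$ over the nonempty polytope
\[
\{u:a_i^Tu\ge0\ (1\le i<k),\ a_k^Tu=-1\}.
\]
Let $B_0$ be the set of $m-1$ tight inequalities at the optimal vertex, and put $B=B_0\cup\{k\}$. Let $u^*$ be this vertex scaled to $\|u^*\|_2=1$, and put $s_i^*=a_i^Tu^*$. The multipliers give a kernel vector $x^*$, supported on $B\cup\{0\}$ and positive on $B_0$. We scale it to $\|x^*\|_2=\sqrt n$.

Fix a candidate $(k,B_0)$, and fix all columns up to the signs of $a_1,\dots,a_{k-1}$. Feasibility of the vertex forces the signs outside $B_0$, and positivity of the multipliers forces those in $B_0$. So the candidate is selected with conditional probability at most $2^{1-k}$. The numbers $\binom{k-1}{m-1}2^{-k}$ form a negative binomial law of mean $n$. This has two consequences. First, with $d=\lceil\sqrt n/\log n\rceil$, w.h.p.
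\[
d<|k-n|\le\sqrt n\log n .
\]
Second, suppose a property of $(k,B_0)$ is invariant under these sign changes, and fails with probability at most $p$ for each fixed candidate in this range. Then it fails for the selected one with probability at most $2p+o(1)$.

Until the end of Lemma \ref{lm:row}, we therefore fix the candidate and prove only sign-invariant properties. By \cite{NV}, the unit normal of a hyperplane spanned by vectors with i.i.d.\ subgaussian entries has $\ell_\infty$ norm $O(\sqrt{\log n/n})$ w.h.p. Hence w.h.p.
\begin{equation}\label{deloc}
\|x^*\|_\infty,\quad \sqrt n\|u^*\|_\infty,\quad \max_{i\in I}|s_i^*|\ \le\ \tfrac12\log n .
\end{equation}
By the Berry--Esseen and Dvoretzky--Kiefer--Wolfowitz inequalities, w.h.p.
\begin{equation}\label{halfnormal}
\text{the empirical law of $(|s_i^*|)_{i\in[n]\setminus B}$ is within Kolmogorov distance $\tO(n^{-1/2})$ of that of $|\xi|$.}
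\end{equation}

Let $\eta\in[n^{-0.18},\log^{-10}n]$ be a power of two. Put $R=\eta\log^6n$, $\lambda=\eta^2n$, $M=A_B$,
\[
G=(MM^T+\lambda)^{-1},\qquad G'=(M^TM+\lambda)^{-1}.
\]
Call a vector \emph{$\eta$-thin} if deleting at most $\eta n$ coordinates leaves $\ell_1$ norm at most $\eta^2n$. On the events above, each of the next three lemmas fails with probability $O(\log^{-2}n)$. So w.h.p.\ they hold for all such $\eta$.

\begin{lemma}\label{lm:res}
For all $j\in B$ and $i\in I\setminus B$,
\[
G'_{jj}\le\frac C{\eta n},\quad a_i^TGa_i\le\frac C\eta,\quad |(G'M^Ta_i)_j|\le C\sqrt{\frac{\log n}{\eta n}},\quad \det(M^TM+\lambda)\le m!\,e^{3\eta n}.
\]
\end{lemma}

\begin{proof}
Let $t=\tr G=\tr G'$, and let $G_j$ be $G$ with column $j$ omitted from $M$. The Schur complement formula gives $1/G'_{jj}=\lambda(1+a_j^TG_ja_j)$. Both $\|G_j\|_{\rm op}$ and $|\tr G_j-t|$ are at most $1/\lambda$. Hanson--Wright therefore gives $G'_{jj}=(1+o(1))/(\lambda(1+t))$ for all $j$. Summing over $j$ yields $t=\Theta(1/\eta)$ and the first bound.

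The second bound is Hanson--Wright again. The third is a subgaussian tail bound, since $\|MG'e_j\|_2^2\le G'_{jj}$. Finally, Cauchy--Binet gives
\[
\E\det(M^TM+\lambda)=m!\sum_j\binom mj\frac{\lambda^j}{j!}\le m!\,e^{2\sqrt{m\lambda}},
\]
and we apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lm:ker}
Let $x,x'$ be any kernel vectors that are $\eta$-thin outside $B$, with $\|x\|_2=\sqrt n$.
\begin{enumerate}[(a)]
\item At most $C_1Rn$ indices $j\in B$ have $|x_j|\le R$, where $C_1$ is a constant.
\item If $x'\perp x$ and $\|x'\|_2=R\sqrt n$, then some $j\in B$ has $R/4\le|x_j|\le R$ and $x'_j\sign(x_j)\le-2R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) put $p=1$, $X=x$ and $D=1$. For (b) put $p=2$, $X=(x,x')$ and $D=\mathrm{diag}(1,R)$. For $Z\in\R^{B\times p}$ with rows $Z_j$, define
\[
T=\{j:\|Z_j\|_2>\eta^{-1/2}\},\qquad \Sigma=\sum_{j\notin T}Z_jZ_j^T .
\]
Let $\mathcal B$ consist of the $Z$ with $\|Z\|_F^2\le2n$ and $cnD^2\preceq\Sigma\preceq2nD^2$ that satisfy the following condition. If $p=1$, at least $C_1Rn$ rows lie in $[-2R,2R]$. If $p=2$, no row lies in $[R/3,2R/3]\times[-4R,-3R]$. Note that $|T|\le2\eta n$.

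If $X$ is a counterexample, then every $Z$ whose entries are within $o(R)$ of those of $X_B$ lies in $\mathcal B$. Only the lower bound on $\Sigma$ needs comment. For $t\in\R^p$, thinness and \eqref{kashin} give
\[
\sqrt n\|Xt\|_2\le C\big(\sqrt{\eta n}\|Xt\|_2+\eta^2n\|t\|_2+\sqrt n\|(Xt)_{B\setminus T}\|_2\big).
\]
Since $\|Xt\|_2=\sqrt n\|Dt\|_2$, the first two terms on the right are negligible, and the bound follows.

Let $\mathcal W$ be the set of $(I\setminus B)\times p$ matrices with entries in $\eta\mathbb Z\cap[-n,n]$, at most $C\eta n$ of them nonzero. Then $|\mathcal W|\le n^{O(\eta n)}$. Put $\sigma^2=\eta^3n$ and
\[
\mathcal Z=\sum_{Y\in\mathcal W}\int_{\mathcal B}\exp\Big(-\frac{\|MZ+A_{I\setminus B}Y\|_F^2}{2\sigma^2}\Big)dZ,\qquad
\mathcal Z_0=\Big(\frac{(2\pi\sigma^2)^m}{m!}\Big)^{p/2}.
\]
We show that a counterexample forces $\mathcal Z\ge e^{-C\eta n}\mathcal Z_0$, whereas $\E\mathcal Z\le n^{O(\eta n)}e^{-cRn}\mathcal Z_0$. Markov's inequality then finishes the proof.

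\emph{Lower bound.} Round the entries of $X_{I\setminus B}$ independently and without bias to $\eta\mathbb Z$, obtaining $Y$. The expected number of nonzero entries is $O(\eta n)$, and the variances sum to $O(\eta^3n)$. Let $F=A_{I\setminus B}(Y-X_{I\setminus B})$. By Lemma \ref{lm:res} and the inequalities of Markov and Bernstein, some outcome has $Y\in\mathcal W$, $\tr(F^TGF)\le C\eta^2n$, and all entries of $G'M^TF$ of size $O(\eta\log n)$.

Write $Z=X_B+\Xi$, so that $MZ+A_{I\setminus B}Y=M\Xi+F$. Multiply the integrand by $\exp(-\lambda\|\Xi\|_F^2/2\sigma^2)\le1$. Its integral over all $\Xi$ becomes
\[
(2\pi\sigma^2)^{mp/2}\det(M^TM+\lambda)^{-p/2}\exp\Big(-\frac{\lambda\tr(F^TGF)}{2\sigma^2}\Big)\ge e^{-C\eta n}\mathcal Z_0 .
\]
After normalization it is a Gaussian density with mean $-G'M^TF$ and entry variances $\sigma^2G'_{jj}\le C\eta^2$. So at least half of its mass has all entries $o(R)$, and there $Z\in\mathcal B$.

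\emph{Upper bound.} Fix $Z\in\mathcal B$. Let $\varphi$ be the characteristic function of an entry, let $a$ be a row of $M$, and let $t\sim N(0,\sigma^{-2}I_p)$. For every $w\in\R^p$,
\[
\E_a e^{-\|Z^Ta+w\|_2^2/2\sigma^2}\le\E_t\prod_{j\notin T}|\varphi(Z_j^Tt)|\le(1+C\eta)\,\sigma^p(\det\Sigma)^{-1/2}.
\]
To see the last step, discard the event $\|t\|_2>\sigma^{-1}\log n$, whose probability is superpolynomially small. Otherwise $(Z_j^Tt)^2\le\log^2n/(\eta^4n)\le\eta$ for $j\notin T$. The product is then at most $\exp(-(1-C\eta)t^T\Sigma t/2)$, which we integrate. The rows of $M$ are independent of each other and of $A_{I\setminus B}$, so
\[
\E\mathcal Z\le n^{O(\eta n)}\sigma^{mp}\int_{\mathcal B}(\det\Sigma)^{-m/2}dZ .
\]
Fixing $T$ and $Z_T$ costs a factor $n^{O(\eta n)}$. From a net of polynomial size, also fix $\Sigma_0$ with $(1-1/n)\Sigma_0\preceq\Sigma\preceq\Sigma_0$. Let $m'=m-|T|$. The density of $m'$ independent $N(0,\Sigma_0/m')$ rows at $Z_{B\setminus T}$ is at least $c(2\pi e/m')^{-m'p/2}(\det\Sigma)^{-m'/2}$. Under this law, a row lies in the relevant interval or rectangle with probability $\Theta(R)$. So the condition on the rows has probability at most $e^{-cRn}$, if $C_1$ is large. The last integral is thus at most $n^{O(\eta n)}(2\pi e/m)^{mp/2}e^{-cRn}$, and Stirling's formula gives the claim.
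\end{proof}

Let $n'=\min(n,k-1)$ and $\mathcal T_\eta=\{u':\|u'\|_2\le2R,\ M^Tu'\text{ is $\eta$-thin}\}$.

\begin{lemma}\label{lm:row}
The set $\mathcal T_\eta$ has width $O(R\sqrt{\eta n\log n})$. Moreover, for all $u'\in\mathcal T_\eta$ and $u=u^*+u'$:
\begin{enumerate}[(a)]
\item All but $\tO(\eta n)$ indices $i\in[n]\setminus B$ have $|a_i^Tu|\ge\eta$.
\item If $u'\perp u^*$ and $\|u'\|_2=R$, then $\sum_{i\in[n']\setminus B}(\sign(s_i^*)\,a_i^Tu)^-\ge cR^2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $M$. Fix the deleted set $J$, and let $\Pi$ project onto the span of $GMe_j$, $j\in J$. Since $u'=GMM^Tu'+\lambda Gu'$,
\[
u'=\Pi u'+(I-\Pi)GM(M^Tu')_{B\setminus J}+\lambda(I-\Pi)Gu' .
\]
By Lemma \ref{lm:res}, $\|GMe_j\|_2^2\le C/(\eta n)$ and $\|\lambda G\|_F^2\le\lambda\tr G\le C\eta n$. The three terms contribute $R\sqrt{\eta n}$, $C\eta\sqrt{\eta n\log n}$ and $CR\sqrt{\eta n}$ to the width. By Gaussian concentration, the union over $J$ adds $CR\sqrt{\eta n\log n}$.

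(a) By the subgaussian Chevet inequality, the supremum of $\|A_T^Tu'\|_2$ over $u'\in\mathcal T_\eta$ and $T\subseteq[n]\setminus B$ with $|T|\le\eta n$ has mean $O(R\sqrt{\eta n\log n})$. By Markov's inequality, for each $u'$ at most $\eta n$ indices have $|a_i^Tu'|>R\log^3n$. Now use \eqref{halfnormal}.

(b) Put $e=u'/R$. For a fresh column $a$, let $U=a^Tu^*$ and $V=a^Te$. We claim that, for a small constant $b>0$,
\begin{equation}\label{wedge}
\Pr(0<U<bR,\ V\le-2b)\ge cR .
\end{equation}
Let $T=\{j:|e_j|>n^{-1/4}\}$, so that $\|u^*_T\|_2=o(R)$ by \eqref{deloc}. Replace the entries of $a$ outside $T$ by Gaussians. The first three moments agree. By Lindeberg's argument, the mean of any function of $(U/R,V)$ with bounded fourth derivatives changes by $O(\sum_{j\notin T}(|u_j^*|/R+|e_j|)^4)=o(R)$. After the replacement, $U=\xi'+U'$ and $V=o(1)\xi'+V'$, where $\xi'$ is Gaussian of variance $1-o(1)$ and independent of $(U',V')$. Here $\E U'^2=o(R^2)$, and $V'$ is symmetric and subgaussian of variance $1-o(1)$. By Paley--Zygmund, the event $\{bR/3\le U\le2bR/3,\ V\le-3b\}$ now has probability at least $cR$. A smooth function between the two indicators gives \eqref{wedge}.

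Condition also on $S=\{i\in[n']\setminus B:|s_i^*|\le R\}$, which has size $\Theta(Rn)$. The vectors $b_i=\sign(s_i^*)a_i$, $i\in S$, are i.i.d.\ with subgaussian norm $O(\sqrt{\log n})$. By \eqref{wedge}, $\E(b_i^Tu)^-\ge cR$. Each $(b_i^Tu)^-$ is a $1$-Lipschitz function of $b_i^Tu'$ that vanishes at zero. Symmetrization, contraction and subgaussian comparison bound the expected uniform deviation of their sum by
\[
C\sqrt{Rn\log n}\cdot R\sqrt{\eta n\log n}=CR^2n/\log^2n .
\]
Markov's inequality completes the proof.
\end{proof}

\topic{Localization}
We return to the selected basis, for which $s_i^*\ge0$ on $[n']$. By \eqref{deloc} and \eqref{halfnormal}, $s^*=A^Tu^*$ has the sup norm and empirical law stated in (G4). For $n^{-0.51}\le\gamma\le\log^{-C}n$, let
\[
\mathcal U_\gamma=\Big\{u:\|u\|_2=1,\ \sum_{i\in[n']}(a_i^Tu)^-\le\gamma n\Big\}.
\]
Say that $u$ is \emph{localized} if $u-u^*\in\mathcal T_\eta$, and that a kernel vector with $\|x\|_2=\Theta(\sqrt n)$ is \emph{localized} if it is $\eta$-thin outside $B$. In both cases $\eta=\tO(\gamma^{1/3})$. We apply the next two facts a bounded number of times, so the hidden powers of $\log n$ are absolute.

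\begin{itemize}
\item[(P)] If $u$ is localized, $x\in\NA$, $\|x\|=\Theta(1)$ and $\av{|x|,|A^Tu|}=\tO(\gamma)$, then $x$ is localized.
\item[(D)] If $x$ is localized, $u\in\mathcal U_\gamma$ and $\sum_{j\in B_0}|x_j||a_j^Tu|=\tO(\gamma n)$, then $u$ is localized.
\end{itemize}
Fact (P) follows from Lemma \ref{lm:row}(a). For (D), write $u=tu^*+u'$ with $u'\perp u^*$. By Lemma \ref{lm:ker}(a), $M^Tu$ is thin. So are $M^Tu'$ and $M^T(u-u^*)$, because $M^Tu^*$ has one nonzero entry. If $\|u'\|_2>R$, then $u^*+Ru'/\|u'\|_2$ equals $Ru/\|u'\|_2$ plus a nonnegative multiple of $u^*$. Its violation on $[n']$ is at most $\gamma n$, contradicting Lemma \ref{lm:row}(b). Hence $\|u'\|_2\le R$. Finally $t>0$, because vectors near $-u^*$ have violation $\Omega(n)$.

We verify the hypotheses with the identity
\begin{equation}\label{compl}
\av{|x|,|v|}=2\av{x^+,v^-}+2\av{x^-,v^+}\qquad(x\perp v).
\end{equation}
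We also use that separating a subspace from a simplex gives, for $\gamma>-1$,
\begin{equation}\label{sep}
\X_\gamma=\emptyset\ \Rightarrow\ \Y_{-\gamma/(1+\gamma)}\ne\emptyset,\qquad
\Y_\gamma=\emptyset\ \Rightarrow\ \X_{-\gamma/(1+\gamma)}\ne\emptyset .
\end{equation}

\topic{Both sides are nearly feasible}
We claim that w.h.p.\ there are $x^\circ\in\NA$ and $s^\circ\in\RA$, each with mean $1$, entries $\tO(1)$, and negative part of norm $\tO(n^{-1/2})$.

Condition on everything except the signs $\epsilon$ of $a_1,\dots,a_n$. By Wendel's count, exactly half of the sign patterns are feasible. So w.h.p.\ the set $\mathcal A$ of feasible patterns satisfying \eqref{deloc} has measure at least $1/3$. By Talagrand's convex distance inequality \cite{Tal}, for all but $o(2^n)$ patterns $\epsilon$ there is a random $\epsilon'\in\mathcal A$ with $\sum_i\Pr(\epsilon_i'\ne\epsilon_i)^2\le\log^2n$.

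Take the vector $x^*_{B_0}$ of the pattern $\epsilon'$, flip its signs where $\epsilon'\ne\epsilon$, and average over $\epsilon'$. The result $x$ satisfies
\[
\|x\|_\infty\le\log n,\qquad \|x^-\|_2\le\log^2n,\qquad \av x\ge c,\qquad \|Ax\|_2\le C\sqrt n\log n .
\]
Projecting onto $\NA$ moves it by $O(\log n)$ in $\ell_2$, and normalizing gives $x^\circ$. The infeasible patterns and their vectors $s^*$ give $s^\circ$ in the same way.

If $x\in\X_{-g}$ with $g>0$, then $0=\av{x,s^\circ}\ge g-\|x\|\,\|(s^\circ)^-\|$, so $g=\tO(n^{-1/2})$. The same holds for $\Y_{-g}$. With \eqref{sep}, this proves the first part of (G2).

\topic{Proof of (G3) and (G4)}
Violations above $\log^{-C}n$ are covered by (G1) for large $C_0$. So let $n^{-1/2}\le\gamma\le\log^{-C}n$. Since $\av{(s^*)^-}=\tO(n^{-1/2})$, (P) with $u^*$ localizes $x^\circ$. Then (D) with $x^\circ$ localizes every $u$ with $\|u\|_2=1$ and $\av{(A^Tu)^-}\le\gamma$. This proves (G4). It also localizes the $u$ belonging to $s^\circ$, so (P) localizes all of $\X_\gamma$.

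Take two points of $\X_\gamma$ and scale them to unit vectors $x$ and $tx+x'$, with $x'\perp x$. If $\|x'\|>R$, then $x+Rx'/\|x'\|$ is a nonnegative combination of the two, with entries at least $-3\gamma$. This contradicts Lemma \ref{lm:ker}(b). So on both sides, the lines through any two points make an angle $\tO(\gamma^{1/3})$. The points have mean $1$ and norm $O(1)$, and (G3) follows.

\topic{The margin and (G5)}
Let $\mathcal U$ be a subset of the Euclidean unit sphere with width at most $\sqrt d/\log n$. For $d$ fresh columns, symmetrization, contraction and subgaussian comparison give, w.h.p.,
\begin{equation}\label{fresh}
\inf_{u\in\mathcal U}\sum_i(a_i^Tu)^-\ge cd .
\end{equation}
Choose $\gamma=n^{-1/2}\log^{-C}n$ so small that $\gamma n\le cd$ and the localized vectors $u$, which have width $\tO(\sqrt{\gamma n})$, meet this width bound.

Suppose $k<n-d$. For $u\in\mathcal U_\gamma$, the relation $\sum_ix_i^*a_i=0$ gives
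\[
\sum_{j\in B_0}x_j^*|a_j^Tu|\le\big(2\gamma n+|a_0^Tu|+|a_k^Tu|\big)\log n=\tO(\sqrt n).
\]
So (D) with $x^*$, at scale $n^{-1/2}$, gives $\|u-u^*\|_2=\tO(n^{-1/6})$. Then $|a_0^Tu|+|a_k^Tu|=\tO(n^{1/3})$, and (D) applies at scale $\gamma$. Since $k$ is a stopping time, \eqref{fresh} applies to $\mathcal U_\gamma$ and $a_{k+1},\dots,a_{k+d}$. Hence $\av{(A^Tu)^-}\ge\gamma\|u\|_2$ for all $u$. For large $C_0$, this gives the first part of (G5), and \eqref{sep} gives $\X_{-\theta}\ne\emptyset$.

Suppose $k>n+d$, and let $\mathcal U=\{u:\|u\|_2=1,\ A^Tu\ge0\}$. Some point of $\mathcal U$ satisfies the next $d$ constraints. By \eqref{fresh}, w.h.p.\ $\mathcal U$ therefore has width above $\sqrt d/\log n$. If $\X_\gamma$ contained a point $x$, then (P) with $u^*$ would localize $x$, and (D) would localize $\mathcal U$, a contradiction. So \eqref{sep} gives $\Y_{-\theta}\ne\emptyset$.

Finally, let $\mathcal U^{(i)}\supseteq\mathcal U$ be defined without constraint $i$. It is independent of $a_i$. By the contraction principle, the mean over $a_i$ of $\sup_{u\in\mathcal U^{(i)}}a_i^Tu$ is at least $c/\sqrt{\log n}$ times its width. This supremum is convex and $1$-Lipschitz in $a_i$. By Talagrand's inequality, after truncating the entries at $\log n$, it is within $\log^2n$ of its mean with probability $1-n^{-2}$. Thus for every $i$ a maximizer has $a_i^Tu=\widetilde\Omega(n^{1/4})$, and in particular lies in $\mathcal U$. This completes (G5). \qed

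\subsection{Proof of Theorem \ref{thm:asym}}\label{app:asym}

By sign symmetry, $\|Q_A\1\|^2$ has mean $1/2$ and variance $O(1/n)$, up to the negligible event that $A$ is rank deficient. Also, w.h.p.
\begin{equation}\label{indicator}
\|Q_A\1_K\|\ge c\|\1_K\|\quad\text{for all }K .
\end{equation}
For $|K|\le c_1n$ with $c_1$ small, this follows from (G1) applied to $P_A\1_K$. For larger $K$ and a small constant $t$, Berry--Esseen shows that each entry of $A\1_K/\sqrt{|K|}$ lies in $[-t,t]$ with probability at most $t$. Half of the entries do so with probability at most $2^mt^{m/2}$, and we take a union bound over $K$.

Let $\mathcal K=\RA\cap\R^n_+$, $\kappa_t=|K_t|/n$ and $f_t=\av{v_t^-}$. Expanding \eqref{update} gives
\begin{equation}\label{fejer}
\|v_{t+1}-p\|^2\le\|v_t-p\|^2-\beta(2-\beta)\alpha_t^2\qquad(p\in\mathcal K).
\end{equation}
So $\|v_t\|$ is nonincreasing and $\sum_t\alpha_t^2\le C$. The full rule has $\alpha_t\ge f_t$, and a greedy rule has $\alpha_t\ge c_0\sqrt{\kappa_t}\|v_t^-\|_\infty$.

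\topic{Feasible case}
Suppose a unit vector $w\in\RA$ has $\|w^-\|_1\le\frac12\|w\|_\infty$. Then $\av{w^-}\le n^{-1/2}$, so (G4) gives $\|w\|_\infty=\tO(n^{1/3})$. Hence $\av{w^-}=\tO(n^{-2/3})$, contradicting (G5). So there is no cut, and the procedure stops only when $z>0$. This happens at the latest when $\|v\|_\infty<1$. The upper bounds now follow from (G5) and \eqref{fejer} with $p=0$.

For the lower bound, \eqref{indicator} and Cauchy--Schwarz give, at termination,
\[
\av z\le\av y+1\le2+C\sum_t\alpha_t\sqrt{\kappa_t}\le2+C\Big(\sum_t\kappa_t\Big)^{1/2}.
\]
It therefore suffices to show $\av z\ge\epsilon^3/\gamma_0$ for $\epsilon=\Lambda^{-7}$. Suppose not, and take $s\in\Y_{\gamma_0}$. Then $\av{s+\ga_0\1,z}=\gamma_0\av z\le\epsilon^3$. By (G4), $s_i\ge\epsilon$ on a fraction $1/2-O(\epsilon)$ of the indices, and at most $\epsilon n$ of these have $z_i>\epsilon$. So $v=y-z\ge1-\epsilon$ on a set $S$ of density at least $1/2-O(\epsilon)$. Since $\|v\|^2\le\|Q_A\1\|^2\le1/2+\epsilon$, we get $\|v-\1_S\|^2=O(\epsilon)$. By (G4), $\1_S$ is then within $O(\Lambda\epsilon^{1/6})=o(1)$ of a multiple of $s^*$. This contradic the law of $s^*$.

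\topic{Infeasible case, greedy rule}
Fix $s\in\Y_{-\theta}$. We claim that $\dist(v,\mathcal K)\le\tO(n^{1/3})\,g$ for $v\in\RA$, where $g=\|v^-\|_\infty$. If $\av v\le g$, this follows from (G1). Otherwise normalize to $\av v=1$. Then $v+\frac g{g+\theta}(s-v)\in\mathcal K$, and (G3) gives $\|s-v\|\le\Lambda\max(g,\gamma_0)^{1/3}$, which proves the claim.

By \eqref{fejer}, step $t$ multiplies $\dist(v,\mathcal K)^2$ by at most $1-\widetilde\Omega(n^{-2/3})\kappa_t$. So $f_t\le n^{-2}$ holds before $\sum_t\kappa_t$ exceeds $\tO(n^{2/3})$.

\topic{Infeasible case, full rule}
Let $v\in\RA$ be a unit vector with $f=\av{v^-}$. By (G4), all unit vectors of $\mathcal K$ are within $r=2\Lambda(f+n^{-1/2})^{1/3}$ of $v$. Put $\mu_i=\Lambda n^{-1/4}v_i^-$. By (G5), the point $(v+\sum_i\mu_is^{(i)})/(1+\sum_i\mu_i)$ lies in $\mathcal K$. Considering $f\le n^{-1/2}$ and $f>n^{-1/2}$ separately, we obtain
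\[
r\dist(v,\mathcal K)\le r^2\min(1,\Lambda n^{3/4}f)\le\tO(n^{5/12})f .
\]
Step $t$ increases $\av y$ by at least $\beta f_t$. For $a<b$ we have $\av{v_a,v_b-v_a}\le0$, and \eqref{fejer} gives $\|v_b-v_a\|\le2\dist(v_a,\mathcal K)$. Applying the last display to $v_a/\|v_a\|$,
\[
\theta\beta\sum_{t=a}^{b-1}f_t\le\av{s,v_b-v_a}\le\Big\langle s-\frac{\|s\|}{\|v_a\|}v_a,\ v_b-v_a\Big\rangle\le\tO(n^{5/12})f_a .
\]
Thus the tail sums of $(f_t)$ shrink by a factor $1-\widetilde\Omega(n^{-11/12})$ in each iteration. Every iteration performed has $f_t>n^{-2}$, and the bound follows. \qed

\subsection{Proof of Lemma \ref{lm:err}}\label{app:err}

Below, $e$ ranges over the vectors of $\RA$ orthogonal to $w$. Let
\[
F_\tau(e)=\{y:y\ge\tau\1,\ \av y=1,\ Q_Ay=e\}.
\]
Then $\mathcal C=\bigcup_eF_\tau(e)$ and $F_\tau(0)=\X_{-\tau}$.

\emph{Step 1: $F_\tau(e)\ne\emptyset$ whenever $\|e\|\le\varrho:=c\sigma/(\Lambda\gamma^{1/3})$.} In this step we allow $\gamma\le16$. For nonzero $s\in\RA$, put $\nu=\av s-\min_is_i$ and
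\[
h=-\min\{\av{y,s}:y\ge\tau\1,\ \av y=1\}=(1-\tau)\nu-\av s .
\]
By separation, it suffices to prove $h\ge\varrho\dist(s,\R w)$. Since $s$ is orthogonal to a point of $\X_{-\tau-\sigma}$, we have $h\ge\sigma\nu$.

If $h\ge\nu/4$, then $\av{|s|}\le Ch$ and (G1) suffices. Otherwise let $t=h/\nu\in[\sigma,1/4]$. Then $\nu/2\le\av s\le C\nu$ and $\min_is_i=-(\tau+t)\nu$, so $s/\av s\in\Y_{2(\gamma+t)}$. By (G3),
\[
\dist(s,\R w)\le C\Lambda\nu(\gamma+t)^{1/3}=C\Lambda h(\gamma+t)^{1/3}/t\le C\Lambda h\gamma^{1/3}/\sigma .
\]

\emph{Step 2: these sets stay close to a fixed $x\in\X_{-\tau}$.} For $2\gamma\le g\le16$, apply Step 1 with parameters $(g,-g,g/2)$, which gives the radius $\varrho_g=cg^{2/3}/(2\Lambda)$. Let $D(g)$ be the supremum of $\|y-x\|$ over $y\in F_{-g}(e)$ and $\|e\|\le\varrho_g$. For such $e$, the set $F_{-g}(-e)$ is nonempty and $F_{-g}(e)+F_{-g}(-e)\subseteq2\X_g$. So $F_{-g}(e)$ has diameter at most $2\Lambda g^{1/3}$.

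If $g\le2$, choose $y'\in F_{-8g}(4e)$, which is possible because $\varrho_{8g}=4\varrho_g$. The set $F_{-8g}(e)$ contains both $F_{-g}(e)$ and $x+(y'-x)/4$. Hence
\[
D(g)\le D(8g)/4+4\Lambda g^{1/3}.
\]
For $g>2$, (G1) gives $D(g)\le C$. By induction, $D(g)\le8\Lambda g^{1/3}$.

\emph{Step 3.} Put $D=D(2\gamma)$ and $\varrho'=\varrho/2\le\varrho_{2\gamma}$. Let $y\in\mathcal C$ with $e=Q_Ay\ne0$. If $\|e\|\le\varrho'$, join $y$ to a point of $F_\tau(-\varrho'e/\|e\|)$. The segment meets $F_\tau(0)$ within distance $2D\|e\|/\varrho'$ of $y$. If $\|e\|>\varrho'$, Step 2 applied to $x+\varrho'(y-x)/\|e\|$ gives $\|y-x\|\le D\|e\|/\varrho'$. So we may take $H=2D/\varrho'$. \qed

\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}

Put $K=\lceil n^{1/6}\rceil$, $L=2\sqrt{\log n}$ and $\ve=L\sqrt{K/n}=\tO(n^{-5/12})$. Fix the algorithm's coins. Add $\1$ as a first query and the output as a last one, giving $q<K$ queries. Then pad arbitrarily to $K$ queries.

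\topic{What the queries reveal}
Let $V_t$ be the span of the first $t$ queries and their projections. We may assume that query $t$ is a unit vector $e_t\perp V_{t-1}$. Write
\[
(P_A-Q_A)e_t=\delta_te_t+(1-\delta_t^2)^{1/2}w_t,\qquad w_t\perp e_t,\quad\|w_t\|=1 .
\]
Given the past, $\NA\cap V_{t-1}^\perp$ is a uniform subspace of half the dimension of $V_{t-1}^\perp$. So $w_t$ is uniform on the unit sphere of $(V_{t-1}+\R e_t)^\perp$, and w.h.p.\ all $|\delta_t|\le CL/\sqrt n$.

Give $w_t$ an independent $\chi$-distributed length, and add an independent standard Gaussian vector of $V_{t-1}+\R e_t$. This yields $g_t\in V_t$ with law $N(0,I_n)$, independent of the past. Let $E,W,\Gamma$ have columns $e_t,w_t,g_t$. The standard bound on the norm of a matrix with independent Gaussian entries gives, w.h.p., $\|(\Gamma-W)b\|=O(\ve)\|b\|_2$ for all $b$.

Let $\vartheta(t)=\min(1,(-t-1)^+)$. The following hold w.h.p., uniformly over $\|a\|_2\le n$ and $\|b\|_2,\|b'\|_2\le1$.
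\begin{itemize}
\item[(U1)] For each of the finitely many functions $F$ used below, $\av{F(\Gamma a,\Gamma b,\Gamma b')}$ is within $O(\ve)$ of its Gaussian mean. These functions are locally Lipschitz with polynomial bounds, and $|F(t,t',t'')|\le C(1+t'^2+t''^2)$.
\item[(U2)] $\|(|\Gamma b|-L)^+\|=O(\ve)$.
\item[(U3)] $\av{p\,\vartheta(\Gamma a_{\le j}),\Gamma b_{>j}}=O(\ve)\|p\|$ for all $j<K$ and $p\in V_j+\R e_{j+1}$.
\end{itemize}
For fixed parameters, they follow respectively from Bernstein's inequality, Gaussian concentration, and a Gaussian tail bound given the first $j$ steps. A net of size $n^{O(K)}$ makes them uniform.

By symmetry, it suffices to rule out a nonzero nonnegative $x\in\NA\cap V_q$. After scaling, such a vector is $x=Wb+E\tilde b$, where $\|b\|_2=1$, $b_{>q}=0$ and $\tilde b_t=b_t((1+\delta_t)/(1-\delta_t))^{1/2}$. Put $g=\Gamma b$.

\topic{A solution is close to $2g^+$}
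Define $S(b)=\av{\Gamma b,|\Gamma b|}-2\av{Eb,\Gamma b}$. Expanding gives
\begin{align*}
\mathcal E&:=\|x-2g^+\|^2+4\av{x,g^-}\\
&=\|\tilde b\|_2^2-1+2\|g-Wb\|^2-4\av{E\tilde b,g}+2\av{g,|g|}=2S(b)+O(L/\sqrt n).
\end{align*}
By (U1), $S$ is $O(\ve)$-Lipschitz on the unit ball, so $\mathcal E=O(\ve)$. We improve this by comparing $b$ with a vector $\bar b$ whose entry $\bar b_t$ is chosen before $g_t$ is seen.

Start with $\bar g_0=0$ and $u_0=1$. For $t<K$, let $p_t=\av{e_t,\E_\xi|\bar g_{t-1}+\sqrt{u_{t-1}}\,\xi|}$. Let $\bar b_t$ be $p_t/(1+C_2\ve)$, clipped to $[-\sqrt{u_{t-1}},\sqrt{u_{t-1}}]$, and let $\bar b_K=\sqrt{u_{K-1}}$. Update $u_t=u_{t-1}-\bar b_t^2$ and $\bar g_t=\bar g_{t-1}+\bar b_tg_t$.

For each $\zeta$, the process $\exp(\mathrm i\zeta^T\bar g_t-u_t\|\zeta\|_2^2/2)$ is a martingale. So, given $t$ steps, $\bar g=\Gamma\bar b$ has law $N(\bar g_t,u_tI)$. Gaussian concentration gives $\av{e_t,|\bar g|}=p_t+O(L/\sqrt n)$ w.h.p. By Bessel's inequality, no clipping then occurs if $C_2$ is large. Consequently
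\[
2\av{x,\bar g^-}=\av{Wb+E\tilde b,\ |\bar g|-\bar g}=b^T\bar b-b^T\bar b+O(\ve)=O(\ve).
\]
Entrywise, $\min(g^+,\bar g^-)^2\le(x-2g^+)^2+x\bar g^-$. In polar coordinates, the Gaussian mean of the left side is seen to be at least $c\|b-\bar b\|_2^3$. Thus $\|b-\bar b\|_2=O(\ve^{1/3})$, and $S(b)-S(\bar b)=O(\ve^{4/3})=o(n^{-1/2})$.

Both terms of $S(\bar b)$ are $O(L/\sqrt n)$ w.h.p. For the first, $\bar g$ is standard Gaussian. The second is twice the martingale $\sum_t\bar b_t\av{E\bar b_{\le t},g_t}$, whose variance is at most $1/n$. We conclude that
\begin{equation}\label{energy}
\mathcal E=O(L/\sqrt n).
\end{equation}

\topic{The tails of $b$ decay slowly}
Let $r_j=\|b_{>j}\|_2$. Since $\tilde b_1=\av x=\sqrt{2/\pi}+o(1)$, we have $1/4\le r_1^2\le1/2$. Fix $j\ge1$ with $r_j\ge n^{-1/6}$. For $\tau\ge1/n$, put
\[
g'=\Gamma b_{\le j},\qquad Z=\Gamma b_{>j}/r_j,\qquad \zeta=Z\,\vartheta(g'/\tau).
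\]
Split $x$ as $(Wb_{\le j}+E\tilde b_{\le j+1})+Wb_{>j}+E\tilde b_{>j+1}$, and take the inner product with $\zeta$, ignoring errors $O(\ve)$. The first part contributes $0$ by (U3). The second contributes at least $r_j(1/2-2\tau)$ by (U1). The third is orthogonal to $Z$ up to $O(\ve)$, and $|\zeta-Z/2|\le|Z|/2$, so it contributes at least $-r_{j+1}/2$. Therefore
\begin{equation}\label{step}
r_j-r_{j+1}\le2\av{x,\zeta}+4\tau r_j+O(\ve).
\end{equation}

First take $\tau=1/n$. By Gaussian integration by parts, the mean of $g^+\zeta$ is at most
\[
r_j\Pr(g>0>g')=r_j\arcsin(r_j)/(2\pi)\le r_j/8 .
\]
With \eqref{energy}, inequality \eqref{step} gives $r_{j+1}\ge r_j/3$.

Next take $\tau=4Lr_j$. Wherever $\zeta\ne0$ and $|Z|\le2L$, we have $g^-\ge2Lr_j\ge r_j\zeta$. So (U2) gives $\av{x,\zeta}\le\mathcal E/(4r_j)+O(\ve)$, and \eqref{step} gives $r_j-r_{j+1}\le CLr_j^2$.

Together, $1/r_{j+1}-1/r_j\le CL$ as long as $r_j\ge n^{-1/6}$. Since $r_1\ge1/2$ and $r_q=0$, we need $q\ge cn^{1/6}/L$. \qed

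\end{document}
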